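# The optimal growth of the parameters of superexpressive neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with the activations $\{\sin,\arcsin\}$, or with the elementary universal activation function (EUAF), approximate every continuous function on $[0,1]^d$ using one fixed architecture. The known proofs rest on density arguments and leave open how large the parameters must become. We determine this growth. A single architecture, depending only on $d$, reaches uniform error $\varepsilon$ on the Hölder ball of every order $s>0$ with parameters of size $\exp(\mathcal O(\varepsilon^{-d/s}))$, and no fixed architecture does better. More generally, the optimal error of EUAF networks with sufficiently large width $N$, depth $L$ and parameter bound $B$ is of exact order $(N^2L^2\log(NB))^{-s/d}$. As a consequence, penalized least squares over one network of fixed size attains the minimax regression rate for all $s$ simultaneously, without logarithmic factors.

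## 1 Introduction

In neural network approximation, accuracy is usually paid for with size. For ReLU networks and smooth functions, the price in width and depth is well understood [10, 13, 17]. Some activation functions avoid this price altogether. They are called *superexpressive*: a single architecture approximates every continuous function on $[0,1]^d$ to any accuracy. The first example, due to Maiorov and Pinkus [11], is not elementary. Yarotsky [18] proved the property for $\mathcal A_1=\{\sin,\arcsin\}$. Shen, Yang and Zhang [14] proved it for $\mathcal A_2=\{\sigma\}$, where the EUAF $\sigma$ is given by

$$
\sigma(y)=\begin{cases}T(y),&y\ge0,\\ y/(1+|y|),&y<0,\end{cases}\qquad T(y):=\operatorname{dist}(y,2\mathbb Z).
$$

Both proofs obtain the decisive parameter from the density of an irrational line on a torus, and neither bounds it. To our knowledge, the rate at which the parameters have to grow has remained open for both families.

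This rate determines whether superexpressivity has statistical value. Consider a network $\phi_\theta$ of fixed size that is fitted to $M$ samples by solving

$$
\min_\theta\ \frac1M\sum_{i=1}^M\big(Y_i-\phi_\theta(X_i)\big)^2+\frac{\lambda}{M}\log\big(2+\|\theta\|_2^2\big).\tag{1}
$$

Since the number of parameters is constant, only their norm controls the capacity. A convergence rate for (1) therefore requires a bound on the norm that is needed for a given accuracy.

Our starting point is the work of Holler and Morina [7] on ReLU networks. They estimate the parameters of the construction in [10] subnetwork by subnetwork, and they remove its exponentially large weight by spreading a multiplication by $2^L$ over $L$ layers. We show that, for the two families above, this exchange of magnitude for depth can be applied to every neuron. It then suffices to design a circuit of constant size with very large coefficients. The main task is to make the logarithm of these coefficients proportional to the number of bits they store. The outcome, in simplified form, is the following.

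**Theorem** (Simplification of Theorem 3 and Corollary 4)**.** *For each of $\mathcal A_1$ and $\mathcal A_2$ there is an architecture of width $\mathcal O(d^2)$ and depth $\mathcal O(1)$ such that, for every $s>0$, every $f$ in the unit Hölder ball of order $s$ and every $\varepsilon\in(0,1)$, some parameters $\theta$ satisfy*

$$
\|f-\phi_\theta\|_\infty\le\varepsilon\qquad\text{and}\qquad\|\theta\|_\infty\le\exp\big(\mathcal O(\varepsilon^{-d/s})\big).
$$

*This growth is optimal. For $\mathcal A_2$ and all sufficiently large $N,L,B$, the optimal worst-case error at width $N$, depth $L$ and parameter bound $B$ is of order $(N^2L^2\log(NB))^{-s/d}$.*

**Scope of the paper.** Section 2 relates the result to earlier work, and Section 3 contains its precise statement and proof. Appendix A gives a negative result: superexpressivity alone implies no bound on the growth of the parameters. Appendix B analyzes the estimator (1).

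## 2 Comparison to existing literature

Quantitative results for networks of fixed size exist for other activation functions. Beknazaryan [4] bounds the integer weights of a network that combines the floor function with a specially designed activation. Fan, Li, Wang and Wang [6] encode function values by the Chinese remainder theorem, in an architecture that grows with the smoothness. The closest work is that of Li, Shen, Yang and Zhang [9], who obtain a sharp trade-off between width and parameter magnitude at fixed depth, for an activation introduced for this purpose. For ReLU networks, Nagler [13] attains the rate $(N^2L^2\log N)^{-s/d}$ with bounded parameters, which improves on [7].

Table 1 lists the main statements of these works as known to us. None of them is used in our proofs.

| Result | Activation | Smoothness | Architecture | Bound |
|---|---|---|---|---|
| [18], [14] | $\mathcal A_1$, $\mathcal A_2$ | continuous | fixed | none |
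| [6] | other elementary functions | $s>0$ | fixed, depends on $s$ | $\log B\lesssim\varepsilon^{-2d/s}\log(1/\varepsilon)$ |
| [9] | specially designed | $s\le1$ | fixed depth | $\varepsilon\asymp(N^2\log(NB))^{-s/d}$ in $L^p$, $p<\infty$ |
| [13] | ReLU | $s>0$ | growing | $\varepsilon\lesssim(N^2L^2\log N)^{-s/d}$ |
| Cor. 4 | $\mathcal A_1$, $\mathcal A_2$ | $s>0$ | fixed, independent of $s$ | $\log B\asymp\varepsilon^{-d/s}$ |
| Th. 3 | $\mathcal A_2$ | $s>0$ | fixed or growing | $\varepsilon\asymp(N^2L^2\log(NB))^{-s/d}$ |

*Table 1: Error $\varepsilon$ versus width $N$, depth $L$ and parameter bound $B$.*

Relative to [6], the exponent is halved and the logarithm disappears. Relative to [9], we cover all orders of smoothness, the uniform norm and growing depth. In both comparisons, our result applies to the original superexpressive activations.

Besides [7], several ingredients come from earlier work. Storing a table in one weight, by composing a periodic function with an analytic one, is the mechanism of [14, 18]. Lemma 8 is a quantitative version of it. It uses Mhaskar's condition [12] that no derivative of the activation vanishes at some point. Packing many digits into one number is familiar from bit extraction [3] and from computation with integer division [5], and the composition of sawtooth functions is from [16]. A shared dictionary of local patterns appears in [17]. The use of $d+1$ shifted grids is classical.

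## 3 Growth of parameters of superexpressive networks

We write $\log=\log_2$ and $[n]=\{0,\dots,n-1\}$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $s$ and the activations. In this section, constants in $\mathcal O(\cdot)$ are absolute.

**Definition 1.** For a family $\mathcal A$ of activations, $\mathcal{N}_{\mathcal A}(N,L,B)$ denotes the set of functions $[0,1]^d\to\mathbb R$ realized by fully connected feed forward networks with at most $L$ hidden layers of at most $N$ neurons, an affine output layer, and all weights and biases in $[-B,B]$. Each hidden neuron applies a member of $\mathcal A$. Arguments of $\arcsin$ must lie in $[-1,1]$.

For $s>0$ put $r=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of all $f\in\mathcal C^r([0,1]^d)$ with $|\partial^\alpha f|\le1$ for $|\alpha|\le r$ and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|_\infty^{s-r}$ for $|\alpha|=r$. We want to determine

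$$
E_{\mathcal A}(N,L,B)=\sup_{f\in\mathcal H^s}\ \inf_{\phi\in\mathcal N_{\mathcal A}(N,L,B)}\|f-\phi\|_\infty .
$$

The proof uses one external result.

**Theorem 2** (Kolmogorov and Tikhomirov [8])**.** *For all sufficiently small $\varepsilon>0$, the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal H^s$ in the uniform norm is $\asymp\varepsilon^{-d/s}$.*

Our main result reads as follows.

**Theorem 3.** *There are $N_0=\mathcal O(d^2)$ and $L_0=\mathcal O(1)$, and for each $s>0$ a constant $C_0=C_0(d,s)$, such that the following holds for all $N\ge N_0$, $L\ge L_0$ and $B\ge8$.*

*(a) If $L\log(NB)\ge C_0\log N$, then for $\mathcal A\in\{\mathcal A_1,\mathcal A_2\}$,*

$$
E_{\mathcal A}(N,L,B)\lesssim\big(N^2L^2\log(NB)\big)^{-s/d}.
$$

*(b) The reverse inequality holds for $\mathcal A_2$. For $\mathcal A_1$ it holds with a constant that also depends on $L$.*

The condition in (a) is satisfied whenever $L\ge C_0$ or $B\ge N^{C_0}$.

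**Corollary 4.** *Let $\mathcal A\in\{\mathcal A_1,\mathcal A_2\}$. There is one architecture, depending only on $d$ and $\mathcal A$, that approximates every $f\in\mathcal H^s$, for every $s>0$ and $\varepsilon\in(0,1)$, with error at most $\varepsilon$ and $\log(2+\|\theta\|_\infty)\lesssim\varepsilon^{-d/s}$. Conversely, for every fixed architecture and every $s$ there is $c>0$ such that, for all small $\varepsilon$, some $f\in\mathcal H^s$ requires $\log\|\theta\|_\infty\ge c\,\varepsilon^{-d/s}$.*

The proof has four steps, one per subsection.

1. Circuits with large coefficients are converted into networks with prescribed width, depth and parameter bound.
2. Circuits of constant size are shown to evaluate polynomials and to read tables.
3. A Hölder function is reduced to three tables with $\lesssim\varepsilon^{-d/s}$ bits in total.
4. The accuracy is chosen in terms of $N,L,B$, and the lower bound is derived.

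### 3.1 Exchanging the magnitude of parameters for depth

We treat both families together. Let $\rho:[0,1]\to[0,1]$ be smooth, and assume that for some $\kappa\ge1$,

$$
2^{-\kappa(k+1)^2}\le|\rho^{(k)}(0)|\le\|\rho^{(k)}\|_\infty\le2^{\kappa(k+1)^2}\qquad\text{for all }k\ge0.\tag{2}
$$

A network with activations $\{T,\rho\circ T\}$ is called *basic*. For $\mathcal A_1$ we take $\rho(t)=\sqrt{(1+t)/2}$, so that $|\rho^{(k)}(0)|\ge1/8$. For $\mathcal A_2$ we take $\rho(t)=(1+t)/(2+t)$, so that $|\rho^{(k)}(0)|=k!/2^{k+1}$. In both cases $\|\rho^{(k)}\|_\infty\le k!$, and (2) holds.

**Lemma 5.** *Consider a basic network whose parameters are bounded by $B'\ge2$ and whose hidden pre-activations are at least $-1$ on $[0,1]^d$. It is realized by a network over the corresponding family $\mathcal A_i$ with the same width, at most four times the depth, and parameters bounded by $4B'$.*

*Proof.* We replace each neuron, with pre-activation $a$, by a chain of neurons. For $\mathcal A_2$ we use

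$$
T(a)=\sigma(\sigma(a+2)),\qquad\rho(T(a))=-\sigma(-1-\sigma(a+2)).
$$

For $\mathcal A_1$ we note that $t=\frac12+\frac1\pi\arcsin(\sin(\pi a-\frac\pi2))$ equals $T(a)$, and we use

$$
T(a)=\sin(\arcsin t),\qquad\rho(T(a))=\sin\big(\tfrac\pi4+\tfrac12\arcsin t\big).
$$

The new parameters are at most $\max(B'+2,\pi B'+\pi/2)\le4B'$. ∎

Now fix positive integers $n$ and $\ell$, which will be proportional to the width and the depth. Let $h(y)=\operatorname{ReLU}(y+1)-2\operatorname{ReLU}(y)+\operatorname{ReLU}(y-1)$. For an array $A\in[0,1]^{[n]\times[n]\times[\ell]}$ define

$$
m_A(i,j,k)=\sum_{k'\in[\ell]}\sum_{j'\in[n]}\operatorname{ReLU}\Big(\sum_{i'\in[n]}A_{i'j'k'}h(i-i')+h(j-j')+h(k-k')-2\Big).\tag{3}
$$

On $[n]\times[n]\times[\ell]$ we have $m_A(i,j,k)=A_{ijk}$. For arbitrary real arguments, each summand lies in $[0,1]$. Put $\tau=1/(4n\ell)$.

**Definition 6.** A *circuit* is a finite sequence of gates of the following kinds:

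- $T(a)$ or $\rho(T(a))$, where $a$ is an affine function of the inputs and earlier gates;
- a *memory gate* $\tau\,m_A(nt_1,nt_2,\ell t_3)$, where $t_1,t_2,t_3$ are earlier gates.

Outputs are affine functions of the inputs and gates. The *size* is the number of gates, and the *depth* is the length of the longest chain of gates. The *height* is $\log(2+H)$, where $H$ is the largest absolute coefficient of the affine functions.

All gates take values in $[0,1]$, whatever the inputs are. When circuits are composed, their heights add, up to a term logarithmic in the number of substituted values.

**Lemma 7.** *Let $B'\ge2$ be an integer and $\beta=nB'$. Consider a circuit on $[0,1]^d$ of size $S$ and depth $D$ whose output is a gate and whose coefficients are bounded by $\beta^\ell/(S+d+1)$. It is realized exactly by a basic network of width $\mathcal O((S+d)n)$ and depth $\mathcal O(D\ell)$, with parameters bounded by $B'$ and pre-activations at least $-1$.*

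*Proof.* Gates of equal depth are computed in parallel. Inputs and finished gates are carried forward using $T(t)=t$ on $[0,1]$. It therefore suffices to realize each gate with width $\mathcal O(n)$ and depth $\mathcal O(\ell)$.

Consider a gate with affine argument $a$. The function $a/\beta^\ell$ has coefficients and values in $[-1,1]$. We compute $n$ copies of $T(a/\beta^\ell)$ and append $\ell$ layers of $n$ neurons with activation $T$, all weights equal to $B'$, and zero biases. Each layer maps the common value $t$ to $T(\beta t)$. Since $T$ is even and $2$-periodic and $\beta$ is an integer,

$$
T(\beta T(y))=T(\beta y).
$$

Hence the last layer holds $T(a)$. One further layer gives $\rho(T(a))$ if required.

For a memory gate we first realize (3) by a ReLU network. Two layers compute the $2n$ numbers $h(i-i')$ and $h(j-j')$. These are carried forward together with $k$ and a running sum. For each $k'$, one layer computes the three terms of $h(k-k')$, and the next computes the $n$ summands belonging to $k'$. The width is $\mathcal O(n)$, the depth is $\mathcal O(\ell)$, and the weights are bounded by $2$. For inputs in $[0,n]^2\times[0,\ell]$, all biases and pre-activations are bounded by $2n\ell$.

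Multiplying the inputs and biases by $\tau$ multiplies the output and all pre-activations by $\tau$, so that they lie in $[-\frac12,\frac12]$. On this interval,

$$
\operatorname{ReLU}(y)=\tfrac12T(y)+\tfrac14T(\tfrac12+y)-\tfrac14T(\tfrac12-y).
$$

Substituting this identity gives a basic network with parameters bounded by $1$. ∎

### 3.2 Estimating the height of the building blocks

**Complexity estimation for arithmetic.** For $|y|\le H$ we have $\operatorname{ReLU}(y)=(y+H\,T(y/H))/2$. For $0<\delta\le1$ put

$$
F_\delta(y)=y-T\Big(T(y)-\frac12+\frac{T(y+\delta)-T(y)}{2\delta}\Big).
$$

Let $y=k+t$ with $k\in\mathbb Z$ and $0\le t\le1-\delta$. The argument of the outer $T$ is $t$ for even $k$ and $-t$ for odd $k$. Thus

$$
F_\delta(y)=\lfloor y\rfloor\qquad\text{if }y-\lfloor y\rfloor\le1-\delta.\tag{4}
$$

In particular, $F_{1/4}(y+\frac12)$ rounds any $y$ that is within $\frac14$ of an integer. Also, $F_{1/q}(k/q)$ gives the quotient, and hence the remainder, of an integer $k$ by a constant $q\in\mathbb N$. This takes three gates and height $\lesssim\log(2q)$.

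For $a,b\in[0,1]$ and $0<\zeta\le\frac12$, integrating $\rho''(u+v)$ over $[0,\zeta a]\times[0,\zeta b]$ gives

$$
\Big|\frac{\rho(\zeta a+\zeta b)-\rho(\zeta a)-\rho(\zeta b)+\rho(0)}{\zeta^2\rho''(0)}-ab\Big|\lesssim\zeta .
$$

After rescaling, three gates multiply two numbers in $[0,H]$, $H\ge1$, with error at most $\eta\le\frac12$ and height $\lesssim\log(H/\eta)$. Products of integers become exact after rounding.

**Complexity estimation for polynomials.** The next lemma encodes a polynomial of arbitrary degree in one integer, which five gates can decode.

**Lemma 8.** *Let $m,R\ge1$ and $X\ge2$ be integers, let $0<\eta\le\frac12$, and put*

$$
\Theta=R^m\big(R^2+R\log X+\log(1/\eta)\big).
$$

*There is a circuit $\mathrm{Ev}$ with five gates and height $\lesssim\Theta$ with the following property. For every real polynomial $P$ in $m$ variables of total degree less than $R$, there is an integer code $K\ge0$ with $\log(1+K)\lesssim\Theta$ such that*

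$$
|\mathrm{Ev}(K,x)-T(P(x))|\le\eta\qquad\text{for all }x\in[X]^m.
$$

*The constants depend only on $m$ and $\kappa$.*

*Proof.* Put $\Gamma=2^{\kappa(R+1)^2}R^m(mRX)^R$ and $Z=\lceil10\Gamma^4/\eta\rceil$. Then $R^m\log Z\lesssim\Theta$. Define

$$
e_l=R^{m-1}+R^{l-1}\ \ (1\le l<m),\qquad e_m=R^{m-1},\qquad v_l=Z^{-e_l},
$$

and write $e(\alpha)=\sum_l\alpha_le_l$. For $|\alpha|<R$, the digits of $e(\alpha)$ in base $R$ are $|\alpha|,\alpha_{m-1},\dots,\alpha_1$. These numbers $e(\alpha)$ are therefore distinct and at most $R^m-1$.

For $x\in[X]^m$ we have $0\le v\cdot x\le mXZ^{-R^{m-1}}\le1$. Taylor's formula and (2) yield

$$
\Big|\rho(v\cdot x)-\sum_{|\alpha|<R}c_\alpha x^\alpha\Big|\le\Gamma Z^{-R^m},\qquad c_\alpha=\frac{\rho^{(|\alpha|)}(0)}{\alpha!}Z^{-e(\alpha)}.\tag{5}
$$

Here $\Gamma^{-1}\le|c_\alpha|Z^{e(\alpha)}\le\Gamma$. The number of terms and the sum $\sum_{|\alpha|<R}x^\alpha$ are also at most $\Gamma$.

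Write $P(x)=\sum_{|\alpha|<R}p_\alpha x^\alpha$. In order of decreasing $e(\alpha)$, choose $\mu_\alpha\in[0,2/|c_\alpha|)$ such that

$$
c_\alpha\sum_{e(\alpha')\ge e(\alpha)}\mu_{\alpha'}\equiv p_\alpha\pmod 2 .
$$

This is possible because $c_\alpha\mu_\alpha$ runs through a full period. Let $\mu=\sum_\alpha\mu_\alpha$. Then $\mu\le2\Gamma^2Z^{R^m-1}\le Z^{R^m}$. The terms chosen after $\mu_\alpha$ satisfy

$$
|c_\alpha|\sum_{e(\alpha')<e(\alpha)}\mu_{\alpha'}\le\Gamma Z^{-e(\alpha)}\cdot\Gamma\cdot2\Gamma Z^{e(\alpha)-1}=\frac{2\Gamma^3}{Z}.
$$

Hence $\mu c_\alpha-p_\alpha$ is within $2\Gamma^3/Z$ of $2\mathbb Z$. Since every $x^\alpha$ is an integer, (5) implies

$$
\operatorname{dist}\big(\mu\rho(v\cdot x)-P(x),\,2\mathbb Z\big)\le\frac{2\Gamma^4}{Z}+\frac{2\Gamma^3}{Z}.
$$

Set $K=\lfloor Z\mu\rfloor\le Z^{R^m+1}$. Replacing $\mu$ by $K/Z$ adds at most $1/Z$, so the distance stays at most $\eta/2$.

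The circuit computes $\rho(v\cdot x)$, multiplies it by $K/Z\in[0,Z^{R^m}]$ with error at most $\eta/2$, and applies $T$. The claim follows because $T$ is $1$-Lipschitz and $2$-periodic. ∎

**Complexity estimation for tables.** Any table can be interpolated by a polynomial. If its entries are short, however, the term $R^2$ in Lemma 8 makes the code far longer than the table. We therefore merge entries into long words, for which $\log(1/\eta)$ is the dominant term, and separate them again after decoding.

**Lemma 9.** *Let $\Lambda,w,D$ be positive integers with $\Lambda\ge\log(2n\ell)$, $w\le\Lambda$ and $Dw\le n^2\ell\Lambda$. Every map $[D]\to[2^w]$ is computed exactly by a circuit of size $\mathcal O(1)$ and height $\lesssim\Lambda$.*

*Proof.* Put

$$
u=\lceil\sqrt\Lambda/w\rceil,\qquad w'=uw,\qquad p=2\big\lceil\sqrt{\Lambda/w'}\,\big\rceil .
$$

Then $\sqrt\Lambda\le w'\le2\Lambda$ and $4\Lambda/w'\le p^2\le16\max(1,\Lambda/w')$. Consequently,

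$$
\Lambda\le p^2w'\le32\Lambda,\qquad p^2\le16w',\qquad u\le p^2.\tag{6}
$$

The last inequality is clear if $u=1$. Otherwise $w<\sqrt\Lambda$, so that $u\le w'<2\sqrt\Lambda<4\Lambda/w'$.

Apply Lemma 8 with $m=2$, $R=2p-1$, $X=p$ and $\eta=2^{-w'-2}$. By (6), $\Theta\lesssim p^2(p^2+w')\lesssim\Lambda$. Given any map $y:[p]^2\to[2^{w'}]$, interpolate $2^{-w'}y$ by a polynomial of degree less than $p$ in each variable, and let $K$ be its code. Since $T$ is the identity on $[0,1]$, rounding $2^{w'}\mathrm{Ev}(K,x)$ returns $y(x)$ exactly. Thus one code $K\le2^{C\Lambda}$, with a constant $C$, holds $p^2$ words of $w'$ bits.

Pack $u$ consecutive table entries $a_0,\dots,a_{u-1}$ into the word $y=\sum_ia_i2^{wi}$. Each code then holds $p^2u\ge\Lambda/w$ entries, so $n^2\ell$ codes hold the whole table. We store the numbers $2^{-C\Lambda}K$ in the array of one memory gate.

The circuit splits a table index, by $\mathcal O(1)$ divisions by constants, into an address in $[n]\times[n]\times[\ell]$, a point $x\in[p]^2$ and a position $i\in[u]$. It reads $K$ from the memory gate, rescaling by $2^{C\Lambda}/\tau$, and decodes the word $y$. Since $u\le p^2$, a second copy of the decoder, with a constant code, computes $i\mapsto2^{w(u-1-i)}$. Finally,

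$$
a_i=\Big\lfloor\frac{y\cdot2^{w(u-1-i)}}{2^{w(u-1)}}\Big\rfloor\bmod2^w .
$$

This takes one exact product and two divisions by constants. Every step has size $\mathcal O(1)$ and height $\lesssim\Lambda$. ∎

### 3.3 Estimating the height for Hölder functions

**Proposition 10.** *There are positive constants $\varepsilon_0,C_1,C_2$, depending on $d,s,\rho$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let the integer $\Lambda$ satisfy*

$$
\Lambda\ge\log(2n\ell),\qquad\Lambda\ge C_1\log(1/\varepsilon),\qquad n^2\ell\Lambda\ge C_1\varepsilon^{-d/s}.\tag{7}
$$

*Then for every $f\in\mathcal H^s$ there is a circuit of size $\mathcal O(d^2)$, depth $\mathcal O(1)$ and height at most $C_2\Lambda$ whose output gate $\psi$ satisfies $\|f-(4\psi-2)\|_\infty\lesssim\varepsilon$.*

*Proof.* We approximate $g=(f+2)/4$, which takes values in $[\frac14,\frac34]$. Put $b=\log(1/\varepsilon)$ and $s'=\min(s,1)$. Members of $\mathcal H^s$ are $s'$-Hölder continuous with constant $\lesssim1$.

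*Decomposition into cells.* For a constant $\gamma>0$ to be fixed below, let

$$
Q=\big\lceil\varepsilon^{-1/s}(\gamma b)^{-1/d}\big\rceil,\qquad\nu=\varepsilon Q^s .
$$

For small $\varepsilon$ we have $Q^db\asymp\varepsilon^{-d/s}$ and $(\gamma b)^{-s/d}\le\nu\le2^s(\gamma b)^{-s/d}$. For each cell $c\in[Q]^d$, write

$$
g\big((c+y)/Q\big)=P_c(y)+Q^{-s}g_c(y),\qquad y\in[0,1]^d,
$$

where $P_c$ is the Taylor polynomial of degree $r$ at $y=0$. The derivatives of $g_c$ up to order $r$ vanish at $0$, and those of order $r$ have Hölder constant at most $1$. Hence $g_c\in d^r\mathcal H^s$. In particular, $P_c$ maps $[0,1]^d$ into $[0,1]$ when $\varepsilon$ is small.

By Theorem 2, the set $d^r\mathcal H^s$ contains a $\nu$-net $g^{(0)},\dots,g^{(J-1)}$ with $\log J\le C\nu^{-d/s}\le C\gamma b$, where $C=C(d,s)$. We fix $\gamma=d/(2sC)$, so that $J\le\varepsilon^{-d/(2s)}$. For each cell choose $\iota(c)\in[J]$ with $\|g_c-g^{(\iota(c))}\|_\infty\le\nu$.

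*Evaluation on a grid.* Put $G=\lceil\nu^{-1/s'}\rceil$, $X=G\lceil\varepsilon^{-1/s'}\rceil$ and $U=QX$. Write $k\in[U]^d$ as $k=Xc+z$ with $z\in[X]^d$, and let $z'=\lfloor zG/X\rfloor\in[G]^d$. Since $Q^{-s}\nu=\varepsilon$ and $G^{-s'}\le\nu$,

$$
\Big|g(k/U)-P_c(z/X)-\varepsilon\big\lfloor g^{(\iota(c))}(z'/G)/\nu\big\rfloor\Big|\lesssim\varepsilon .\tag{8}
$$

We store three tables:

1. the map from $c$ to the code of $z\mapsto P_c(z/X)$, given by Lemma 8 with $m=d$, $R=r+1$ and $\eta=\varepsilon$;
2. the map $c\mapsto\iota(c)$;
3. the map $(\iota,z')\mapsto\lfloor g^{(\iota)}(z'/G)/\nu\rfloor+\lceil d^r/\nu\rceil$.

Since $\log X\lesssim b$, all entries are nonnegative integers with $\lesssim b$ bits. The first two tables contain $\lesssim Q^db\lesssim\varepsilon^{-d/s}$ bits. The third contains $\lesssim JG^db\lesssim\varepsilon^{-d/s}$ bits, because $G$ is bounded by a power of $b$. For large $C_1$, Lemma 9 therefore applies to all three.

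The vectors $c,z,z'$ are obtained from $k$ by $2d$ divisions by constants, and tuples are converted into table indices by affine maps. Three table accesses and one application of $\mathrm{Ev}$ then evaluate the approximation in (8) with error at most $\varepsilon$. We apply $T$ to the result. This gives a circuit $\Phi$ of size $\mathcal O(d)$, depth $\mathcal O(1)$ and height $\lesssim\Lambda$. It takes values in $[0,1]$ for all real inputs, and

$$
|\Phi(k)-g(k/U)|\lesssim\varepsilon\qquad\text{for all }k\in[U]^d.\tag{9}
$$

*Extension to the cube.* Formula (4) fails near the jumps of the floor function, which form the trifling region of [10]. We handle this with shifted grids. Put $\delta=1/(4d+4)$. For $x\in[0,1]^d$, $1\le i\le d$ and $0\le j\le d$, define

$$
y_{ij}=(U-1)x_i+\frac{j}{d+1},\qquad k^{(j)}=\big(F_\delta(y_{ij})\big)_{i=1}^d,
$$

$$
\chi_j=\operatorname{ReLU}\Big(1-\sum_{i=1}^d\operatorname{ReLU}\big(2-\operatorname{dist}(y_{ij},\mathbb Z)/\delta\big)\Big).
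$$

These quantities are computed by circuits, since $\operatorname{dist}(y,\mathbb Z)=T(2y)/2$.

If $\chi_j>0$, then $\operatorname{dist}(y_{ij},\mathbb Z)>\delta$ for all $i$. By (4), $k^{(j)}\in[U]^d$ and $\|k^{(j)}/U-x\|_\infty\le2/U$. As $U^{-s'}\le\varepsilon$, estimate (9) gives $|\Phi(k^{(j)})-g(x)|\lesssim\varepsilon$.

For each $i$, at most one $j$ satisfies $\operatorname{dist}(y_{ij},\mathbb Z)<2\delta$. Since there are $d+1$ shifts, some $\chi_j$ equals $1$. Hence the numbers

$$
\omega_j=\operatorname{ReLU}\Big(1-\sum_{j'<j}\chi_{j'}\Big)-\operatorname{ReLU}\Big(1-\sum_{j'\le j}\chi_{j'}\Big)
$$

are nonnegative, sum to $1$, and vanish whenever $\chi_j=0$. It follows that $|\sum_j\omega_j\Phi(k^{(j)})-g(x)|\lesssim\varepsilon$ on the whole cube.

We compute each product with error at most $\varepsilon$ and apply $T$ to the sum. The resulting gate is $\psi$. The $d+1$ copies of $\Phi$ run in parallel, which gives the stated size, depth and height. ∎

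### 3.4 Estimating the error in terms of $N$, $L$ and $B$

*Proof of Theorem 3(a).* Choose $N_0=\mathcal O(d^2)$ with $N_0\ge2d$, and $L_0=\mathcal O(1)$, such that Lemmas 7 and 5 turn the circuits of Proposition 10 into networks of width at most $N_0n$ and depth at most $L_0\ell$. Set

$$
n=\lfloor N/N_0\rfloor,\qquad\ell=\lfloor L/L_0\rfloor,\qquad B'=\lfloor B/4\rfloor,\qquad\beta=nB',
$$

$$
\Lambda=\Big\lfloor\frac{\ell\log\beta}{2C_2}\Big\rfloor,\qquad\varepsilon=\big(n^2\ell\Lambda/C_1\big)^{-s/d}.
$$

Since $\beta\ge\max(2,NB/(16N_0))$, we have $\ell\log\beta\asymp L\log(NB)\ge C_0\log N$. For large $C_0$ this gives $\Lambda\asymp L\log(NB)$, $\Lambda\gtrsim C_0$ and $\ell\lesssim\Lambda$, with constants independent of $C_0$. Therefore

$$
\log(2n\ell)+\log(1/\varepsilon)\lesssim\log N+\log\Lambda\lesssim\Lambda/C_0+\log\Lambda .
$$

If $C_0$ is large enough, then $\varepsilon\le\varepsilon_0$, condition (7) holds, and the size $S$ of the circuit satisfies $(S+d+1)2^{C_2\Lambda}\le2^{2C_2\Lambda}\le\beta^\ell$. Lemmas 7 and 5 realize $\psi$ as the value of a neuron in the last hidden layer. The output $4\psi-2$ thus belongs to $\mathcal N_{\mathcal A}(N,L,B)$, and its error is $\lesssim\varepsilon\asymp(N^2L^2\log(NB))^{-s/d}$. ∎

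The lower bound follows from a standard covering argument. From now on, $\arcsin$ is extended continuously by constants outside $[-1,1]$, which only enlarges the network classes.

**Lemma 11.** *Let $N\ge d$, $B\ge2$ and $0<\varepsilon\le1$. The class $\mathcal N_{\mathcal A_2}(N,L,B)$ has an $\varepsilon$-net whose size has logarithm $\lesssim N^2L\,(L\log(NB)+\log(1/\varepsilon))$. The same holds for $\mathcal A_1$ with a constant that also depends on $L$.*

*Proof.* There are $2^{\mathcal O(NL)}$ architectures, each with $\mathcal O(N^2L)$ parameters. Take two parameter vectors for one architecture whose entries differ by at most $\zeta\le1$. Let $\Delta_l$ be the largest difference of their pre-activations in layer $l$, so that $\Delta_1\le2N\zeta$. All activations are bounded by $2$.

The function $\sigma$ is $1$-Lipschitz. For $\mathcal A_2$ we thus have $\Delta_{l+1}\le NB\Delta_l+3N\zeta$, and hence $\Delta_l\le(4NB)^l\zeta$.

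Both members of $\mathcal A_1$ are $\frac12$-Hölder with constant $3$. In this case $\Delta_{l+1}\le3NB\Delta_l^{1/2}+3N\zeta$, and hence $\Delta_l\le(6NB)^2\zeta^{2^{1-l}}$.

Choose $\zeta$ so that the respective bound for $l=L+1$ equals $\varepsilon$, and discretize each parameter with step $\zeta$. ∎

*Proof of Theorem 3(b).* Put $V=N^2L^2\log(NB)$ and $\varepsilon=(tV)^{-s/d}$ with a large constant $t$. Then $\log(1/\varepsilon)\lesssim\log t+L\log(NB)$. If $E_{\mathcal A}(N,L,B)<\varepsilon$, the net of Lemma 11 covers $\mathcal H^s$ with radius $2\varepsilon$. Theorem 2 then gives $tV\lesssim V(1+\log t)$, which is false for large $t$. ∎

*Proof of Corollary 4.* Apply Theorem 3(a) with $N=N_0$, $L=L_0$ and $\log B=C\varepsilon^{-d/s}$ for a large constant $C$. The basic networks in its proof can be padded to a common width and depth. In Lemma 5, the activation of a neuron depends only on its layer. The architecture is therefore independent of $s$, $f$ and $\varepsilon$. The converse follows from Theorem 3(b), with $N$ and $L$ large enough to contain the given architecture. ∎

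## 4 Conclusions

We have determined the parameter magnitude required by the two standard elementary superexpressive families. Its logarithm equals the metric entropy of the Hölder ball up to a constant factor, and one architecture achieves this for every order of smoothness. For the EUAF, width, depth and magnitude enter the optimal error only through $N^2L^2\log(NB)$.

For $\{\sin,\arcsin\}$ the same upper bound holds, but we have shown it to be sharp only at each fixed depth. Whether the singularity of $\arcsin$ improves the rate at growing depth remains open. Our results concern approximation and statistical accuracy in exact arithmetic. They do not assert that gradient methods find the parameters.

## Appendix A. Case study of an activation with arbitrarily fast growth

Suppose that (2) is replaced by the assumption that no derivative of $\rho$ vanishes at $0$. The construction of Section 3 still works with $n=\ell=1$, although the heights are no longer controlled. Multiples of functions in $\mathcal H^1$ are dense in $\mathcal C([0,1]^d)$, so $\{T,\rho\circ T\}$ is superexpressive. We show that this weaker assumption permits any growth.

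**Proposition 12.** *Let $\Psi:(0,1)\to[1,\infty)$ be arbitrary. There is an entire function $\rho$ with $\rho([0,1])\subset[0,1]$ and all derivatives at $0$ positive such that, for all $s,N,L$, there are arbitrarily small $\varepsilon$ with*

$$
E_{\{T,\rho\circ T\}}\big(N,L,\Psi(\varepsilon)\big)>\varepsilon .
$$

The proof uses a count similar to those known for generalized polynomials [1].

**Lemma 13.** *Let $\rho$ be a polynomial of degree at most $j$, and let $K\ge2$. Basic networks with at most $j$ hidden neurons and arbitrary parameters produce at most $K^{C(j)}$ strict sign patterns on the points $(k/K,0,\dots,0)$, $k\in[K]$.*

*Proof.* Identify each neuron with its vector of values in $\mathbb R^K$. Below, $C$ depends only on $j$ and may increase at each step. We maintain a list of at most $K^C$ systems, each consisting of at most $C$ integer vectors with entries bounded by $K^C$. For every choice of parameters, the span of one system is to contain $\mathbf 1$, $(k)_{k\in[K]}$ and all neurons treated so far. Initially these two vectors suffice.

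The next pre-activation has the form $a=\sum_i\xi_iv_i$ for such a system $(v_i)$. Reducing the $\xi_i$ modulo $2$ does not change $T(a)$, so we may assume $\xi_i\in[0,2)$. The vector $\lfloor a\rfloor$ is then determined by the position of $\xi$ relative to at most $K^C$ hyperplanes in dimension at most $C$. It therefore takes at most $K^C$ values.

Given $\lfloor a\rfloor$, we have $T(a)=u+\varsigma\odot a$ with a fixed integer vector $u$ and a fixed sign vector $\varsigma$, where $\odot$ is the entrywise product. Add to the system $u$, the vectors $\varsigma\odot v_i$, and all entrywise products of at most $j$ of these. The new span contains $T(a)$ and $\rho(T(a))$, which completes the induction.

The output thus lies in one of $K^C$ subspaces of dimension at most $C$. Each of them meets at most $(K+1)^C$ open orthants. ∎

*Proof of Proposition 12.* We construct $\rho(t)=\sum_ia_it^i$ with $0<a_i\le2^{-i-1}/i!$. Suppose that the partial sum $\rho_j$ of degree $j$ has been chosen. By Lemma 13 there are $K_j\ge j+2$ and a pattern $\varsigma\in\{\pm1\}^{K_j}$ that no basic network for $\rho_j$ with at most $j$ hidden neurons produces. Put $\varepsilon_j=2^{-K_j}$.

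Since $T$ and $\rho_j\circ T$ are Lipschitz, there is $\zeta_j>0$ with the following property. Changing $\rho_j$ by at most $\zeta_j$ on $[0,1]$ changes every such network with parameters bounded by $\Psi(\varepsilon_j)$ by at most $\varepsilon_j$. We require $a_i\le2^{-i}\zeta_j$ for all $i>j$. Each coefficient is subject to finitely many constraints, so the construction is possible.

Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. For a small $c=c(s)>0$, the function

$$
f_j(x)=cK_j^{-s}\sum_{k\in[K_j]}\varsigma_k\,\varphi(K_jx_1-k)
$$

belongs to $\mathcal H^s$. For $j\ge NL$, its distance from $\mathcal N_{\{T,\rho\circ T\}}(N,L,\Psi(\varepsilon_j))$ is at least $cK_j^{-s}-\varepsilon_j$. This exceeds $\varepsilon_j$ for all large $j$. ∎

## Appendix B. Adaptive regression with a fixed architecture

Let $(X_i,Y_i)_{i=1}^M$, $M\ge2$, be independent copies of $(X,Y)\in[0,1]^d\times[-1,1]$, and let $f(x)=\mathbb E[Y\mid X=x]$. Write $\mathcal R(g)=\|g-f\|^2_{L^2(P_X)}$. Let $\phi_\theta$ be the network of Corollary 4, clipped to $[-1,1]$, and let $\hat\theta$ be a measurable minimizer of (1) up to an additive error $1/M$.

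**Proposition 14.** *There is $\lambda=\lambda(d)$ such that, for every $s>0$ and $f\in\mathcal H^s$,*

$$
\mathbb E\,\mathcal R(\phi_{\hat\theta})\lesssim M^{-2s/(2s+d)}.
$$

This is the minimax rate [15]. Neither the architecture nor $\lambda$ depends on $s$ or $M$.

*Proof.* We use the complexity regularization argument of [2]. For $g$ with values in $[-1,1]$, put $Z_g=(Y-g(X))^2-(Y-f(X))^2$, and let $\bar Z_g$ be its sample mean. Then $|Z_g|\le4$, $\mathbb EZ_g=\mathcal R(g)$ and $\mathbb EZ_g^2\le16\mathcal R(g)$. From $e^{-t}\le1-t+t^2$ for $|t|\le1$ we obtain $\mathbb Ee^{-Z_g/32}\le e^{-\mathcal R(g)/64}$. Hence

$$
\mathbb E\exp\Big(\frac M{32}\big(\tfrac12\mathcal R(g)-\bar Z_g\big)\Big)\le1 .
$$

By the proof of Lemma 11, for each $k\ge1$ the set $\{\phi_\theta:\|\theta\|_\infty\le2^k\}$ has a $1/M$-net $\mathcal G_k$ with $\log|\mathcal G_k|\le C(d)(k+\log M)$. Sum the last inequality over $k\ge1$ and $g\in\mathcal G_k$ with weights $2^{-k}/|\mathcal G_k|$. Jensen's inequality then gives

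$$
\mathbb E\sup_{k\ge1,\ g\in\mathcal G_k}\Big(\tfrac12\mathcal R(g)-\bar Z_g-\frac{32}M\ln\big(2^k|\mathcal G_k|\big)\Big)\le0 .
$$

Take $k=\lceil\log(2+\|\hat\theta\|_2^2)\rceil$ and a member of $\mathcal G_k$ within $1/M$ of $\phi_{\hat\theta}$. Both $\mathcal R(g)$ and $\bar Z_g$ are $4$-Lipschitz in $g$. For sufficiently large $\lambda(d)$ it follows that

$$
\tfrac12\,\mathbb E\,\mathcal R(\phi_{\hat\theta})\le\mathbb E\Big[\bar Z_{\phi_{\hat\theta}}+\frac\lambda M\log(2+\|\hat\theta\|_2^2)\Big]+C(d)\frac{\log M}M .
$$

By the definition of $\hat\theta$, the expectation on the right is at most $\mathcal R(\phi_\theta)+\frac\lambda M\log(2+\|\theta\|_2^2)+\frac1M$ for every fixed $\theta$. Corollary 4 therefore yields

$$
\mathbb E\,\mathcal R(\phi_{\hat\theta})\lesssim\varepsilon^2+\frac{\varepsilon^{-d/s}+\log M}{M}\qquad\text{for all }\varepsilon\in(0,1).
$$

The choice $\varepsilon=M^{-s/(2s+d)}$ proves the claim. ∎

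## References

1. B. Adamczewski, J. Konieczny. Bracket words: a generalisation of Sturmian words arising from generalised polynomials. *Trans. Amer. Math. Soc.* 376, 2023.
2. A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
3. P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
4. A. Beknazaryan. Neural networks with superexpressive activations and integer weights. arXiv preprint, 2021.
5. N. H. Bshouty, Y. Mansour, B. Schieber, P. Tiwari. Fast exponentiation using the truncation operation. *Computational Complexity* 2, 1992.
6. F.-L. Fan, Z.-Y. Li, C.-Y. Wang, J.-J. Wang. On explicit super-expressive approximation for neural networks. arXiv:2607.06781, 2026.
7. M. Holler, E. Morina. On the growth of the parameters of a class of approximating ReLU neural networks. arXiv preprint, 2024.
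8. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
9. B. Li, Z. Shen, H. Yang, S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
10. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.
11. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
12. H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 1996.
13. T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
14. Z. Shen, H. Yang, S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *J. Mach. Learn. Res.* 23, 2022.
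15. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
16. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
17. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
18. D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
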